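# Rigidity of Neighbor-Conditional Exponential-Family Priors under Independent Gaussian Proxy Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent approach to causal effect estimation on networks recovers each unit's latent confounders by using its neighbors' proxies as auxiliary variables. It assumes that, given those proxies, the confounders follow an exponential family whose natural parameter is arbitrary and sufficiently variable. The neighbors' proxies, however, are noisy outputs of the same model. We ask which network distributions satisfy this assumption when the noise is independent measurement error, the latent space is connected, and the sufficient statistics are continuous.

For Gaussian noise, we characterize the assumption at a given unit and show that the natural parameter must be a polynomial of degree at most two. Under a positivity condition, it can use only directions along which the closure of the decoder's image is a cylinder. A bounded decoder then makes the confounders independent of the auxiliary variable. If, instead of positivity, the proxies form a Markov random field and neighbors enter through a weighted sum, the conditions for confounder recovery can hold at all units only on disjoint unions of cliques. On connected networks other than cliques and stars, this last obstruction extends to a broad class of symmetric non-Gaussian noise.

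## I. Introduction

Interference between units complicates causal inference in epidemiology, economics and online experimentation. In a vaccination study, for instance, a person's risk depends on the vaccination of their contacts. The resulting main and spillover effects are identified when the confounders of the person and of the contacts are observed [2]. Often, however, a confounder such as household wealth is recorded only through noisy proxies.

Chen et al. [1] address this problem with identifiable representation learning [3], [4]. Unit $i$ has latent confounders $U_i$ and a proxy $X_i=f(U_i)+\epsilon_i$, and the neighbors' proxies $X_{\mathcal N_i}$ serve as an auxiliary variable. The law of $U_i$ given $X_{\mathcal N_i}$ is assumed to be an exponential family with an arbitrary natural parameter $\lambda(X_{\mathcal N_i})$. A rank condition on $\lambda$ then yields recovery of the confounders, on which their effect identification result rests.

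This construction is circular in a way that a class label or a time index is not. Each auxiliary variable is another unit's proxy, produced by the same decoder and the same kind of noise. We therefore ask: **which joint laws on a network have conditionals of the assumed form, and can they meet the recovery conditions?**

Our starting point is that Gaussian noise makes the likelihood of the auxiliary variable an entire function. Within an exponential family, its complex zeros cannot move as $U_i$ varies continuously. For independent measurement error, a connected latent space and continuous sufficient statistics, our contributions are these:

- For Gaussian noise, we characterize the assumption exactly and show that $\lambda$ has degree at most two (Theorem 1).
- Adding positivity, we show that $\lambda$ uses only directions in which the decoder's image is translation invariant. If there are none, the neighbors carry no information about $U_i$ (Theorem 2).
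- For Gaussian noise, Markov proxies and sum aggregation, we determine the graphs on which the recovery conditions can hold (Theorem 3). Outside cliques and stars, regular symmetric non-Gaussian noise does not help (Theorem 4).

These results concern when the hypotheses of [1, Theorem 1] hold exactly. They do not dispute the empirical performance of the estimator built on that theorem.

## II. Related Works

**Latent Confounding in Networks** has been treated with negative controls [5], with substitute confounders learned from neighboring treatments [6], and with auxiliary variables [1]. The last approach builds on [3], [4], where the natural parameter is unrestricted. Among the auxiliary variables suggested in [3] are past observations of a time series, which raise the same issue when they are measured with error. Hälvä et al. [7] instead place the dependence on the latent process. *In contrast to this line of work*, we study whether the assumed conditional model exists.

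**Conditionally Specified Models** need not be compatible with any joint law. Besag [8], Arnold and Strauss [9], and Hardouin and Yao [10] characterize compatible exponential-family conditionals. There the conditioning variables are the modeled variables themselves, and solutions exist for essentially arbitrary sufficient statistics. *Our setting differs* in that they are noisy copies, which removes most solutions.

**Rigidity of Gaussian Convolutions** goes back to the entire-function arguments of Cramér [11] and Marcinkiewicz [12]. The closest result is due to Datta and Polson [13]: a Gaussian convolution whose logarithm is a polynomial must be Gaussian. We use the same tilting of the mixing law. *Unlike them*, we assume no polynomial form. We start from arbitrary measurable functions, and the convolutions that survive need not be Gaussian. Our support argument adapts the principle behind Holmgren's uniqueness theorem, that normals to a support lie in the analytic wave front set [14, Sec. 8.5]. One step of Theorem 3 is related to Ferguson's study of exponential location families [15].

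## III. Notations, Assumptions, Estimands

The network is a finite undirected graph. Unit $i$ has neighbors $\mathcal N_i$ and degree $d_i\ge1$. Its confounders $U_i$, which collect the three roles $(u^i,u^c,u^n)$ of [1], take values in a connected Borel set $\mathcal U\subseteq\mathbb R^p$ and have full support there. The decoder $f:\mathcal U\to\mathbb R^m$ is continuous and injective, and $V_i=f(U_i)$. For a fixed unit, $x\in\mathbb R^D$ with $D=md_i$ denotes a value of $X_{\mathcal N_i}$.

The causal target in [1] is the dose-response function $\psi(t,z)=\mathbb E[Y(t,z)]$, where $t$ is the unit's treatment and $z$ its neighborhood exposure. Our theorems concern the preceding step of confounder recovery, so they place no restriction on treatments or outcomes.

**Assumption 1 (Measurement Error).** $X_i=V_i+\epsilon_i$, where the $\epsilon_i$ are i.i.d. and jointly independent of all latent confounders.

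This is how proxies are generated in the semisynthetic experiments of [1]. By *Gaussian noise* we mean $\epsilon_i\sim N(0,I)$, with density $\phi$. Any nonsingular covariance reduces to this case by a linear change of coordinates.

**Assumption 2 (Neighbor-Conditional Prior at Unit $i$).** For almost every $x$,
$$P(U_i\in du\mid X_{\mathcal N_i}=x)=\frac{\exp\{T(u)^\top\lambda(x)\}}{C(x)}\,Q(du).\tag{1}$$
Here $Q$ is $\sigma$-finite, $\lambda$ is measurable, $T:\mathcal U\to\mathbb R^k$ is continuous, and $1,T_1,\dots,T_k$ are linearly independent.

This covers Assumption 6 of [1], whose statistics are twice differentiable functions and ReLU networks. Linear independence only removes redundant statistics, as in [3]. All the ingredients of (1) may vary with $i$.

**Definition 1 (Recovery Conditions).** Unit $i$ satisfies the recovery conditions if Assumption 2 holds there and:

- **(R1)** $\lambda(X_{\mathcal N_i})$ is not almost surely contained in an affine hyperplane.
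- **(R2)** For each coordinate $a\le p$, two components of $T$ are continuous functions of $u_a$ alone, and one of them is injective in $u_a$.

(R1) is Condition (4) of [1, Theorem 1], phrased so that it cannot be met by altering $\lambda$ on a null set. (R2) is part of their Assumption 6 and Condition (3).

**Definition 2 (Aggregation).** Fix nonzero weights $w_{ij}$ and put $y_j=w_{ij}x_j$. Unit $i$ has *sum aggregation* if $\lambda$ is a function of $\sum_{j\in\mathcal N_i}y_j$. It has *symmetric aggregation* if $\lambda$ is a symmetric function of the $y_j$.

In the architecture of [1], neighbors enter through such a sum, with $w_{ij}=(d_id_j)^{-1/2}$.

The next two assumptions are standard for conditional specifications [8] but are not stated in [1]. We use each only where it is named.

**Assumption 3 (Positivity at Unit $i$).** The law of $(U_j)_{j\in\{i\}\cup\mathcal N_i}$ has the same null sets as the product of its marginals.

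**Assumption 4 (Markov Proxies).** Each $X_j$ is independent of the remaining proxies given $X_{\mathcal N_j}$.

Assumption 3 excludes deterministic relations between the confounders of different units. Assumption 4 says that the modeled laws $p(x_j\mid x_{\mathcal N_j})$ are the full conditionals of the observed field.

## IV. Proxy Noise Restricts the Neighbor-Conditional Prior

We first determine the form of the natural parameter (Theorem 1) and then the decoders that allow it to vary (Theorem 2). Finally, we consider compatibility across units (Theorems 3 and 4).

For a probability measure $P$, define its *tilt* as the probability measure $\tilde P(dv)\propto e^{-|v|^2/2}P(dv)$. If $M$ is the moment generating function of $\tilde P$, then
$$(\phi*P)(x)\propto\phi(x)M(x),\qquad M(x)\le Ke^{|x|^2/2}\tag{2}$$
for some constant $K$. Let $P_u$ be the law of $V_{\mathcal N_i}$ given $U_i=u$, and let $M_u$ be the moment generating function of its tilt.

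**Theorem 1.** *Suppose Assumption 1 holds with Gaussian noise. Then Assumption 2 holds at unit $i$ if and only if there are a function $M$, a continuous vector function $a$, and a continuous symmetric matrix function $B$ such that, for almost every $u$ and all $x$,*
$$M_u(x)=M(x)\exp\{a(u)^\top x+\tfrac12x^\top B(u)x\}.\tag{3}$$
*In every representation (1), each component of $\lambda$ is almost everywhere a polynomial of degree at most two.*

Appendix A contains the proof.

**Interpretation.** After tilting, a unit's confounders may change the mean and covariance of its neighbors' noiseless proxies, but no higher cumulant. Thus a neural network for $\lambda$ adds no correctly specified model beyond the quadratic ones.

A change of mean translates a distribution, and a change of covariance as in (3) spreads it along lines. Yet the neighbors' noiseless proxies must remain in the image of the decoder. To make this constraint precise, define
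$$\mathcal V=\overline{f(\mathcal U)},\qquad L=\{w\in\mathbb R^m:\mathcal V+sw=\mathcal V\text{ for all }s\in\mathbb R\},$$
and let $\Pi$ be the orthogonal projection onto the subspace $L$.

**Theorem 2.** *Suppose Assumption 1 holds with Gaussian noise, and Assumptions 2 and 3 hold at unit $i$. Then $\lambda$ is almost everywhere a polynomial of degree at most two in $(\Pi x_j)_{j\in\mathcal N_i}$. If $L=\{0\}$, then $U_i$ is independent of $X_{\mathcal N_i}$ and of $U_{\mathcal N_i}$.*

*Conversely, if $f$ is a homeomorphism onto $\mathcal V$ and $L\ne\{0\}$, then every graph carries a model satisfying these assumptions with nonconstant $\lambda$ at every unit.*

Appendix B contains the proof.

**Discussion.** We have $L=\{0\}$ as soon as one point of $\mathcal V$ lies on no full line contained in $\mathcal V$. This includes every bounded decoder, every decoder with nonnegative outputs, and curves such as $f(u)=(u,u^3)$. For these decoders, under the assumptions of Theorem 2, the recovery conditions fail at every unit of every network.

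More generally, with sum aggregation and $r=\dim L$, the recovery conditions require
$$2p\le k\le r(r+3)/2,$$
because the right side counts the nonconstant monomials of degree at most two in $r$ variables. The attainable rank is therefore limited by the flat directions of the decoder, however many neighbors or covariates are observed. Theorems 1 and 2 do not use the symmetry of the graph, so they also apply when $\mathcal N_i$ is a finite set of past time points.

A flat decoder escapes Theorem 2. The next result applies to every continuous injective decoder and does not need positivity.

**Theorem 3.** *Suppose Assumption 1 holds with Gaussian noise, and Assumption 4 holds. Let unit $i$ have two nonadjacent neighbors and satisfy Assumption 2, either with sum aggregation or with symmetric aggregation and $d_i\ge3$. Then:*

*(a) $p(x_i\mid x)\propto p(x_i\mid0)\exp\{x_i^\top\theta(x)\}$ for a linear map $\theta$.*

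*(b) The recovery conditions fail at unit $i$.*

*Consequently, a graph carries a Gaussian-noise model satisfying Assumptions 1 and 4, with sum aggregation and the recovery conditions at every unit, if and only if it is a disjoint union of cliques.*

Appendix C contains the proof.

The recovery theorem of [1] also allows non-Gaussian noise whose characteristic function is nonzero almost everywhere. Call the noise *regular* if it has this property and its coordinates are i.i.d. with a symmetric, positive, bounded, continuous density. Laplace, logistic and Student noise are regular.

**Theorem 4.** *Suppose Assumption 1 holds with regular noise, Assumption 4 holds, and every unit satisfies Assumption 2 with sum aggregation. Let unit $i$ have two nonadjacent neighbors and at least one neighbor of degree two or more. Then either the noise is Gaussian or $U_i$ is independent of $X_{\mathcal N_i}$. In particular, on a connected graph that is neither a clique nor a star, the recovery conditions fail at some unit.*

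Appendix D contains the proof.

## V. Methodology

The obstructions above come from conditioning an exponential family on noisy values. They disappear if the prior is conditioned on the neighbors' latent confounders. The ingredients of this repair are standard [7], [8], [16].

Take bounded statistics $T$ as in Assumption 2, a probability measure $Q$ with full support, and symmetric nonzero weights. The auto-model
$$P(du_1,\dots,du_n)\propto\exp\Big\{\sum_{\text{edges }\{i,j\}}w_{ij}T(u_i)^\top T(u_j)\Big\}\prod_iQ(du_i)$$
exists on every graph and satisfies positivity. For every decoder, the law of $U_i$ given $V_{\mathcal N_i}$ is an exponential family with natural parameter $\sum_jw_{ij}T(f^{-1}(V_j))$. This parameter lies in no affine hyperplane, because $1,T_1,\dots,T_k$ are linearly independent.

Suppose the noise law is known, its characteristic function is nonzero almost everywhere, and the noise is independent of the confounders, treatments and outcomes jointly. Dividing characteristic functions then recovers the joint law of $V$, treatments and outcomes. At the population level, $V_{\mathcal N_i}$ can therefore serve as the auxiliary variable. Under consistency, and overlap and unconfoundedness given $(U_i,U_{\mathcal N_i})$, adjustment for $(V_i,V_{\mathcal N_i})$ gives $\psi(t,z)$.

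## VI. Examples

We examine the role of the hypotheses through four research questions (RQs).

**RQ1: Are positivity and the exception for cliques needed?** Yes. On a disjoint union of cliques, let the members of each clique share one standard normal confounder, independently across cliques. Take $f(u)=(u,u^2)$ and Gaussian noise. Bayes' rule gives (1) with $T=f$ and $\lambda=\sum_jx_j$. Assumption 4 and the recovery conditions hold, although $L=\{0\}$.

**RQ2: Is the Markov assumption needed in Theorem 3?** Yes. On a tree, take $f(u)=u$ and Gaussian noise. Let $\rho$ be the logistic function and $\Sigma(u)=(1-\rho(u))I+\rho(u)\mathbf 1\mathbf 1^\top$. Draw a standard normal confounder at a root and work outward. Draw the children of unit $j$ from the law $N(0,\Sigma(U_j))$ for its neighbors, conditioned on the parent's coordinate if there is one.

Since $\Sigma$ has unit diagonal, adjacent confounders are independent standard normals. By induction, $U_{\mathcal N_j}\mid U_j\sim N(0,\Sigma(U_j))$ for every $j$. At a unit of degree $d\ge2$, (1) then holds with
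$$T=\Big(\frac1{2-\rho},\ \frac1{2+(d-1)\rho}\Big),\qquad\lambda=-\frac12\Big(\sum_j(x_j-\bar x)^2,\ d\bar x^2\Big).$$
Positivity, symmetric aggregation and the recovery conditions all hold. The example also shows that degree two is attained in Theorem 1.

**RQ3: Is Gaussian noise needed in Theorems 1 and 2?** It cannot be replaced by arbitrary regular noise. Take noise density $e^{-|x|}/2$, for which deconvolution is $h\mapsto h-h''$. Let $h$ be its convolution with the uniform law on $[0,1]$. For any smooth $\lambda$ with compact support in $(0,1)$, put $h_s\propto he^{s\lambda}$.

For small $s_0$ and $0\le s\le s_0$, the function $h_s-h_s''$ is a positive density on $[0,1]$. On a single edge with $f(u)=u$, take $U_i$ uniform on $[0,1]$ and draw $U_j$ from this density with $s=s_0U_i$. Then (1) holds at unit $i$ with the chosen $\lambda$.

**RQ4: Must the noise be measurement error?** Yes. Let $M$ be the moment generating function of the density proportional to $e^{-v^4}$. For $0<\beta<1/\max_jd_j$, let $X$ have density proportional to
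$$\prod_j\phi(x_j)M(x_j)\,\exp\Big\{\beta\sum_{\text{edges }\{j,l\}}x_jx_l\Big\}.$$
This is integrable because $\log M(x)=O(|x|^{4/3})$. Put $\theta=\beta\sum_{j\in\mathcal N_i}x_j$. The full conditional of $X_i$ is the convolution of $\phi$ with the density proportional to $e^{u^2/2-(u-\theta)^4}$.

Drawing $U_i$ from the corresponding posterior gives the conditional equations of [1] at every unit, with $T=(u,u^2,u^3)$ and $\lambda=(4\theta^3,-6\theta^2,4\theta)$. The recovery conditions hold. Since $\lambda$ is cubic, Theorem 1 shows that the residuals $X_j-U_j$ violate Assumption 1.

## VII. Conclusion

For confounders on a connected space, measured with independent Gaussian error, a neighbor-conditional exponential family with continuous statistics has a quadratic natural parameter. Under positivity, it is informative only if the decoder's image closure is a cylinder. With Markov proxies and sum aggregation, it meets the recovery conditions at all units only on unions of cliques. Conditioning the prior on the neighbors' latent confounders avoids these restrictions.

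We have not determined whether a cylindrical decoder can satisfy positivity, sum aggregation and the recovery conditions at all units, either on a clique or without the Markov assumption.

## Appendix A: Proof of Theorem 1

A *Gaussian convolution* is a density $\phi*P$, where $P$ is a probability measure.

**Lemma 1.** *Let $\mathcal U$ be a connected space, $\mathcal U_0$ a dense subset, and $T:\mathcal U\to\mathbb R^k$ continuous. For each $u\in\mathcal U_0$, let $H_u$ be a Gaussian convolution satisfying*
$$\log H_u(x)=T(u)^\top\lambda(x)+\alpha(u)+\beta(x)\quad\text{for almost every }x.$$
*Then $\log(H_u/H_{u_0})$ is a polynomial of degree at most two for all $u,u_0\in\mathcal U_0$.*

*Proof.* Choose $u_1,\dots,u_q\in\mathcal U_0$ such that the vectors $T(u_r)-T(u_0)$ form a basis for the span of $\{T(u)-T(u_0):u\in\mathcal U_0\}$. By density, this span contains $T(u)-T(u_0)$ for every $u\in\mathcal U$. Its coordinates $c_r(u)$ are continuous and vanish at $u_0$. For $u\in\mathcal U_0$,
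$$\log\frac{H_u}{H_{u_0}}=\sum_rc_r(u)\log\frac{H_{u_r}}{H_{u_0}}+\text{const}(u).\tag{4}$$
This holds almost everywhere, and hence everywhere by continuity.

Fix $x_0$ and a unit vector $e$. The function $F_u(s)=H_u(x_0+se)$ extends to an entire function with $|F_u(s)|\le e^{(\operatorname{Im}s)^2/2}$. Differentiating (4) along the line gives an identity between logarithmic derivatives, which extends meromorphically to $\mathbb C$. Let $n_u(z)$ be the order of vanishing of $F_u$ at $z$. Taking residues gives
$$n_u(z)-n_{u_0}(z)=\sum_rc_r(u)\{n_{u_r}(z)-n_{u_0}(z)\}.$$
The right side is continuous on $\mathcal U$ and integer-valued on a dense set. It is therefore constant, and it vanishes at $u_0$.

Thus $F_u$ and $F_{u_0}$ have the same zeros with the same multiplicities. Both have order at most two, so by Hadamard's factorization theorem their ratio is the exponential of a polynomial of degree at most two. The smooth function $\log(H_u/H_{u_0})$ therefore has zero third derivative along every line, which proves the lemma. ∎

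Suppose Assumption 2 holds. Let $\mu$ be the law of $U_i$ and $h$ the density of $X_{\mathcal N_i}$. By Assumption 1, the density of $X_{\mathcal N_i}$ given $U_i=u$ is $H_u=\phi*P_u$. Integrating (1) over $x$ shows that $\mu=e^AQ$ for a function $A$ that is finite almost everywhere. Comparing the two factorizations of the joint law gives
$$\log H_u(x)=T(u)^\top\lambda(x)-A(u)+\log\{h(x)/C(x)\}$$
for almost every $x$, whenever $u$ lies in a set $\mathcal U_0$ of full $\mu$-measure. This set is dense.

Fix $u_0\in\mathcal U_0$. By Lemma 1, $\{T(u)-T(u_0)\}^\top\lambda$ is almost everywhere of degree at most two for each $u\in\mathcal U_0$. These differences span $\mathbb R^k$, so the same holds for $\lambda$. From now on, $\lambda$ denotes its polynomial version. For $u\in\mathcal U_0$ and all $x$,
$$H_u(x)=H_{u_0}(x)\exp\big[\{T(u)-T(u_0)\}^\top\lambda(x)-A(u)+A(u_0)\big].\tag{5}$$
By (2), this is (3) with $M=M_{u_0}$ and
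$$a(u)^\top x+\tfrac12x^\top B(u)x=\{T(u)-T(u_0)\}^\top\{\lambda(x)-\lambda(0)\}.\tag{6}$$

Conversely, (2), (3) and Bayes' rule give (1) with statistics $(a,B)$ and natural parameter $(x,xx^\top/2)$. Removing affinely redundant statistics gives Assumption 2. ∎

## Appendix B: Proof of Theorem 2

The main difficulty is that $B(u)$ may be indefinite, so neither law in (3) need be a Gaussian smoothing of the other.

**Lemma 2.** *Let $P_0,P_1$ be probability measures with the same support $S\subseteq\mathbb R^D$. Suppose their moment generating functions are bounded by $Ke^{|x|^2/2}$ and satisfy $M_1(x)=M_0(x)e^{a^\top x+x^\top Bx/2}$ with $B$ symmetric. Then $S+\operatorname{range}B=S$ and $S+a=S$.*

*Proof.* Write $b(\eta)=\eta^\top B\eta$. The identity extends to complex arguments and gives $|M_1(x+\mathrm i\eta)|\le M_1(x)e^{-b(\eta)/2}$. We also have $|M_1(x+\mathrm i\eta)|\le M_1(x)$. Hence
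$$\log|M_1(x+\mathrm i\eta)|\le\log K+\tfrac12|x|^2-\tfrac12b(\eta)_+.\tag{7}$$

*Step 1: decay in a cone.* Let $\xi$ be a unit vector with $b(\xi)\ge0$ and $B\xi\ne0$, and put $e=B\xi/|B\xi|$. For a unit vector $\omega$ and $R>0$, the function $\zeta\mapsto\log|M_1(\mathrm iR(\omega+\zeta e))|$ is subharmonic. Averaging (7) over $|\zeta|=\delta$ gives $\log|M_1(\mathrm iR\omega)|\le\log K-R^2\gamma(\omega)$, where
$$\gamma(\omega)=\frac1{4\pi}\int_0^{2\pi}b(\omega+\delta e\cos t)_+\,dt-\frac{\delta^2}4.$$
Since $b(\xi+\delta e\cos t)_+\ge2\delta|B\xi|(\cos t)_+-\delta^2\|B\|$, for small $\delta$ we get
$$\gamma(\xi)\ge\frac{\delta|B\xi|}\pi-\frac{\delta^2\|B\|}2-\frac{\delta^2}4>0.$$
By continuity of $\gamma$, there are $c>0$ and an open cone $\Gamma\ni\xi$ such that $|M_1(\mathrm i\eta)|\le Ke^{-c|\eta|^2}$ on $\Gamma$.

*Step 2: normals to $S$ lie in $\ker B$.* Let $y\notin S$, let $v_0$ be a nearest point of $S$, and write $y-v_0=\rho\xi$ with $\rho>0$ and $|\xi|=1$. Then
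$$|v-v_0|^2\ge2\rho\,\xi^\top(v-v_0)\qquad(v\in S).\tag{8}$$
Suppose $B\xi\ne0$. Exchanging $P_0$ and $P_1$ changes the sign of $B$, so we may assume $b(\xi)\ge0$. For $\tau>0$, define the entire function
$$G_\tau(\zeta)=\int\exp\big\{\tau\zeta\rho\,\xi^\top(v-v_0)-\tfrac\tau2|v-v_0|^2\big\}P_1(dv).$$
By (8), $|G_\tau|\le1$ on the strip $0\le\operatorname{Re}\zeta\le1$. Every ball around $v_0$ has positive mass, so restricting the integral to small balls gives
$$\liminf_{\tau\to\infty}\tau^{-1}\log G_\tau(1/2)\ge0.\tag{9}$$

Let $Z$ be a standard normal vector, so that $e^{-\tau|w|^2/2}=\mathbb Ee^{\mathrm i\sqrt\tau Z^\top w}$. Choose $0<\kappa<\rho/2$ such that $s\rho\xi+w\in\Gamma$ whenever $1\le s\le2$ and $|w|\le\kappa$. For these $s$, Step 1 gives
$$|G_\tau(\mathrm is)|\le\mathbb E\big|M_1\big(\mathrm i(\tau s\rho\xi+\sqrt\tau Z)\big)\big|\le Ke^{-c\tau^2\rho^2/4}+P(|Z|>\kappa\sqrt\tau).$$
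This is at most $e^{-c'\tau}$ for some $c'>0$ and all large $\tau$.

By the two-constants theorem [17, Sec. 4.3], a holomorphic function bounded by $1$ on the strip and by $\varepsilon$ on the boundary segment $\mathrm i[1,2]$ has modulus at most $\varepsilon^{\omega_0}$ at $1/2$. Here $\omega_0>0$ is the harmonic measure of that segment. Thus $G_\tau(1/2)\le e^{-c'\omega_0\tau}$, contradicting (9).

*Step 3: invariance.* The function $\operatorname{dist}(y,S)^2$ is locally Lipschitz. Wherever it is differentiable, its gradient is $2(y-v_0)$, which lies in $\ker B$ by Step 2. The function is therefore constant along $\operatorname{range}B$, so $S+\operatorname{range}B=S$.

Write $B=B_+-B_-$ for the spectral decomposition into positive semidefinite parts. Then $P_1*N(0,B_-)=P_0*N(a,B_+)$. The two sides have supports $S$ and $S+a$, so these sets are equal. ∎

By Assumption 3, we may choose $\mathcal U_0$ in Appendix A so that $\tilde P_u$ has support $S=\mathcal V^{d_i}$ for every $u\in\mathcal U_0$. The translations preserving $S$ form a closed subgroup of $\mathbb R^D$. Its identity component is the largest subspace it contains, namely $L^{d_i}$.

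Apply Lemma 2 to $\tilde P_{u_0}$ and $\tilde P_u$. It shows that $\operatorname{range}B(u)\subseteq L^{d_i}$ and that $a(u)$ belongs to the subgroup. Both statements extend to all $u\in\mathcal U$ by continuity. Since $\mathcal U$ is connected and $a(u_0)=0$, we get $a(u)\in L^{d_i}$. By (6), $\lambda$ depends only on $(\Pi x_j)_j$. If $L=\{0\}$, then $M_u$, and hence $P_u$, does not depend on $u$. Injectivity of $f$ gives the stated independence.

For the converse, set $V_j=G_0+G_j+R_j$ and $U_j=f^{-1}(V_j)$. Here all summands are independent, the $G$'s are standard normal on $L$, and each $R_j$ has support $\mathcal V\cap L^\perp$. Positivity holds because the Gaussian part is nondegenerate. Given $X_{\mathcal N_i}$, the vector $\Pi V_i$ is normal with fixed covariance and mean $\sum_j\Pi x_j/(d_i+2)$, while $R_i$ keeps its law and remains independent of it. This is (1), with $T$ the coordinates of $\Pi f$ in $L$. ∎

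## Appendix C: Proof of Theorem 3

Let $H$ be the joint density of all proxies. It is smooth and positive, so the Markov identities hold everywhere. The polynomial version of $\lambda$ inherits the aggregation property by continuity. By (5), for every $x$ we have $p(\cdot\mid x)=\phi*\nu_x$, where $\nu_x$ is the image of (1) under $f$.

**Part (a).** The score
$$\Psi(x_i,x)=\nabla_{x_i}\log H=\nabla_{x_i}\log p(x_i\mid x)$$
depends on $x$ only through $\lambda(x)$, so it is symmetric in the $y_j$. For the nonadjacent neighbors $j,l$, Assumption 4 gives $\nabla_{x_j}\nabla_{x_l}\log H=0$. By symmetry, the mixed derivatives of $\Psi$ vanish for every pair of distinct neighbors. Hence, for fixed $x_i$,
$$\Psi(x_i,x)=\Psi(x_i,0)+\sum_j\chi(y_j),\qquad\chi(0)=0.$$

Under sum aggregation, $\chi$ is additive and hence linear. Under symmetric aggregation, the quadratic $\lambda$ is a function of $\sum_jy_j$ and $\sum_jy_jy_j^\top$. These sums agree for the triples $(y,y+3sw,y+3sw)$ and $(y+sw,y+sw,y+4sw)$. Thus, when $d_i\ge3$,
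$$\chi(y)+2\chi(y+3sw)=2\chi(y+sw)+\chi(y+4sw).$$
Three derivatives at $s=0$ give $54\,\partial_w^3\chi(y)=66\,\partial_w^3\chi(y)$. In both cases, $\Psi$ is a polynomial of degree at most two in $x$.

Integrating in $x_i$ shows that $\log p(x_i\mid x)-\log p(0\mid x)$ is also such a polynomial. Apply Lemma 1 with the roles reversed: the index is now $x\in\mathbb R^D$, and the statistics are its monomials. We obtain
$$\log\frac{p(x_i\mid x)}{p(x_i\mid0)}=c_0(x)+\theta(x)^\top x_i+\tfrac12x_i^\top\Theta(x)x_i.$$
Since $\theta(x)+\Theta(x)x_i=\Psi(x_i,x)-\Psi(x_i,0)$, both $\theta$ and $\Theta$ are polynomials vanishing at $0$.

Every Gaussian convolution $g$ satisfies $c\,e^{-(|z|+R)^2/2}\le g(z)\le1$ for some $c,R>0$. Therefore $\|\Theta(x)\|\le1$ for every $x$. A bounded polynomial is constant, so $\Theta=0$. It follows that
$$\log H=\log p(x_i\mid0)+\theta(x)^\top x_i+g_0,$$
where $g_0$ does not involve $x_i$.

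By (2) and the convexity of cumulant generating functions, $\nabla^2\log H\succeq-I$. For any direction $w\in\mathbb R^D$, the quantity $x_i^\top\partial_w^2\theta(x)$ is thus bounded below as $x_i$ varies. This forces $\partial_w^2\theta=0$, so $\theta$ is linear.

**Part (b).** Suppose the recovery conditions hold. By (2) and part (a), the tilt $\tilde\nu_x$ is the translate of $\tilde\nu_0$ by $\theta(x)$. By (1), it also has density $e^{r(x,v)}$ with respect to $\tilde\nu_0$, where
$$r(x,v)=\bar T(v)^\top\{\lambda(x)-\lambda(0)\}-c(x),\qquad\bar T=T\circ f^{-1},$$
and $c(x)$ is a normalizer. By (R1) and linear independence, $\tilde\nu_x$ is not constant in $x$, so $\theta\not\equiv0$.

Translation by $\theta(x)$ preserves the null sets of $\tilde\nu_0$. For almost every $v$, we therefore have $v-\theta(x)\in f(\mathcal U)$, and the chain rule for densities gives
$$r(x+x',v)=r(x,v)+r(x',v-\theta(x)).\tag{10}$$
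If $\theta(x)\ne0$, then also
$$\sum_{n\in\mathbb Z}e^{r(nx,v)}<\infty\tag{11}$$
for almost every $v$. Indeed, the integral of this sum over a bounded set $E$ is $\sum_n\tilde\nu_0(E-n\theta(x))$, and these translates have bounded overlap. Fix one $v$ for which all these statements hold for all $x,x'\in\mathbb Q^D$.

By (10), $x'\mapsto c(x+x')-c(x')$ has degree at most two on $\mathbb Q^D$. All fourth differences of $c$ therefore vanish, so $c$ is a polynomial of degree at most three on $\mathbb Q^D$. If its cubic part were nonzero at some $x$ with $\theta(x)\ne0$, the terms of (11) would diverge in one direction. The rational $x$ with $\theta(x)\ne0$ are dense, so the cubic part vanishes.

Now $r(\cdot,v)$ has degree at most two, and (10) shows that $r(x',v-\theta(x))$ is affine in $x$. By (R1), the vectors $\lambda(x')-\lambda(0)$ with rational $x'$ span $\mathbb R^k$. Hence $\bar T(v-\theta(x))$ is affine in $x\in\mathbb Q^D$.

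Choose a rational $x$ with $\theta(x)\ne0$, and put $u(s)=f^{-1}(v-s\theta(x))$ for $s\in\mathbb Q$. Some coordinate $u_a(s)$ is nonconstant. Let $T_1,T_2$ be its two statistics from (R2), with $T_1$ injective. Both are affine in $s$, and $T_1$ has nonzero slope.

The projection of $\mathcal U$ onto coordinate $a$ is an interval, on which $T_1$ is continuous and strictly monotone. The values $T_1(u_a(s))$ are dense in $\mathbb R$, so the points $u_a(s)$ are dense in that interval. By continuity, $T_2$ is an affine function of $T_1$ throughout. This contradicts linear independence.

Finally, a graph that is not a disjoint union of cliques has a unit with two nonadjacent neighbors. The example in RQ1 supplies a model on every union of cliques. ∎

## Appendix D: Proof of Theorem 4

The joint density $H$ and its marginals are positive and continuous, so almost-everywhere invariances of conditional densities hold everywhere. By Assumption 1, each full conditional density is the convolution of the noise with a probability measure. By Assumption 4 and sum aggregation, for every unit $j$,
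$$\log H-\log H|_{x_j=0}=\Phi_j(x_j,s_j),\qquad s_j=\sum_{l\in\mathcal N_j}w_{jl}x_l,$$
with $\Phi_j$ continuous.

*Step 1: a bilinear interaction.* The mixed difference of $\log H$ in the two nonadjacent neighbors of $i$ vanishes. Hence $s\mapsto\Phi_i(x_i,s)-\Phi_i(x_i,0)$ is additive and equals $\tau(x_i)^\top s$ for a continuous function $\tau$.

Let $j$ be a neighbor of degree at least two. Computing the mixed difference in $x_i$ and $x_j$ in both orders gives
$$w_{ij}\tau(x_i)^\top x_j=\Phi_j(x_j,s+w_{ji}x_i)-\Phi_j(x_j,s).$$
Here $s$, the contribution of the other neighbors of $j$, is arbitrary. Telescoping shows that $\tau$ is additive, so the left side equals $x_i^\top Ax_j$ for a matrix $A$.

If $A=0$, then $X_i$ is independent of $X_{\mathcal N_i}$. Deconvolution and injectivity of $f$ give the same conclusion for $U_i$. Suppose from now on that some entry $A_{ab}$ is nonzero.

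*Step 2: the noise is sub-Gaussian.* Set all proxies other than $x_i,x_j$ to zero. The conditional density of this pair is proportional to
$$p_i(x_i)\,p_j(x_j)\,e^{x_i^\top Ax_j},$$
where $p_i$ and $p_j$ are the full conditionals at zero. This function is integrable, and both $p_i$ and $p_j$ are convolutions with the noise.

By Fubini's theorem, we can fix the two mixing variables and all but one noise coordinate of each unit to obtain
$$\mathbb E\exp\{A_{ab}\varepsilon\varepsilon'+c\varepsilon+c'\varepsilon'\}<\infty$$
for some constants $c,c'$, where $\varepsilon,\varepsilon'$ are independent noise coordinates. By symmetry, we may take the coefficient of $\varepsilon\varepsilon'$ to be $|A_{ab}|$. Restricting to $\varepsilon,\varepsilon'>t$ gives $P(\varepsilon>t)^2\le Ce^{-|A_{ab}|t^2/2}$ for large $t$. The moment generating function $m_\varepsilon$ is therefore entire of order at most two.

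*Step 3: $m_\varepsilon$ has no zeros.* Let $e$ be column $b$ of $A$, so $e_a\ne0$. For every real $s$, the density proportional to $p_i(z)\exp(s\,e^\top z)$ is a full conditional of $X_i$. Consequently, $F(\zeta)=\int\exp(\zeta e^\top z)\,p_i(z)\,dz$ is entire. Each of these densities is a convolution with the noise, so
$$F(s+\zeta)=F_s(\zeta)\prod_{l=1}^m m_\varepsilon(e_l\zeta)$$
with $F_s$ entire. If $m_\varepsilon(z_0)=0$, then $F(s+z_0/e_a)=0$ for every real $s$. This forces $F\equiv0$, which is impossible.

By Hadamard's theorem, $m_\varepsilon$ is the exponential of a quadratic, so the noise is Gaussian. This proves the dichotomy.

A connected graph that is not complete has a unit with two nonadjacent neighbors. If all neighbors of that unit have degree one, the graph is a star. Otherwise the dichotomy applies, and the recovery conditions fail at that unit, by Theorem 3 in the Gaussian case and by (R1) in the independent case. ∎
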